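# A Short Proof of Exact Blind Reconstruction of Low-Rank Hyperspectral Images from Gaussian Spectral Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the recovery theorem for *spectral compressive acquisition* (SpeCA), due to Martín and Bioucas-Dias. A noise-free image with $n_b$ bands and rank $p$ is recovered almost surely from $p$ Gaussian projections shared by all pixels, together with one independent Gaussian projection of each of $n_bp$ nonzero pixels in general position. The proof starts from a sensor that simply reads bands and replaces its measurement vectors by random ones, one at a time. It needs no Kronecker products, pseudoinverses, determinants, or facts about zeros of polynomials. The original statement also admits Rademacher and Bernoulli entries, for which almost sure recovery is false. We give counterexamples and prove an explicit lower bound on the recovery probability in its place.**

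***Index Terms*—Hyperspectral imaging, blind reconstruction, random projections, low-rank matrices, general position, basis exchange.**

## I. Introduction

An imaging spectrometer in orbit records more data than it can conveniently store or transmit. Random projections reduce this volume cheaply and leave the reconstruction to the ground station. Reconstruction is possible because the spectra in a hyperspectral image (HSI) tend to lie near a subspace of small dimension.

The SpeCA scheme of Martín and Bioucas-Dias [1] works without knowing that subspace. One random matrix, applied to all pixels, reveals their coefficients. Further random matrices, which change from pixel to pixel, reveal the basis. Theorem 1 of [1] asserts that this recovers a noise-free low-rank image exactly when enough sampled pixels are in general position. Its essential point is that the linear system for the basis has only one solution.

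### A. Proposed Approach and Contributions

Suppose the image has $n_b$ bands and rank $p$. Divide $n_bp$ pixels into $n_b$ groups, each a basis of the signal subspace, and read band $j$ at the pixels of group $j$. These readings determine row $j$ of the unknown basis matrix, so they form a nonsingular square system. Now replace the readings by random projections, one at a time. Deleting an equation leaves a line of solutions, and a Gaussian projection almost surely cuts that line down to a point. The same replacement handles the matrix shared by all pixels.

This proves the Gaussian case with exactly the measurement counts of [1], and it applies to any independent entries without atoms. Two corrections to the statement in [1] are unavoidable:

- For Rademacher and Bernoulli entries, recovery fails with positive probability. We prove probability bounds for these distributions instead.
- A zero pixel cannot, in general, count toward the required $n_bp$ pixels.

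### B. Related Work

The only proof of the theorem known to us is the one in [1]. It constructs the basis with a pseudoinverse and vectorizes the system with Kronecker products. For uniqueness, it refers back to its argument for an unstructured random matrix. That step needs a separate justification, because each row of the vectorized system is confined to an $n_b$-dimensional subspace of $\mathbb{R}^{n_bp}$.

For continuous distributions, the step can be completed from the literature. The closest result is [2, Lemma 1], on concatenations of matrices with randomly scaled rows. It expands the determinant and applies the Schwartz–Zippel lemma, which reduces the question to partitioning the pixels into bases. Edmonds' matroid partition theorem [3] then supplies the partition. Lemmas 1 and 2 below replace all of these tools, and each has a one-paragraph proof. A related exact recovery result, for row and column measurements, is given in [4].

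Several of the ideas we use are established. Checking generic rank on a single example is standard for Khatri–Rao products [5], and the link between generic row scalings and disjoint bases is familiar from matroid unions [6]. Both lemmas are exchange arguments in the style of Steinitz. Over finite fields, product bounds like that of Lemma 1 appear in [7], [8]. Our supplementary bound for discrete entries uses an observation of Odlyzko [9] and McDiarmid's comparison method [10].

### C. Paper Organization

Section II sets up the problem and states the recovery theorem. Section III treats discrete distributions, and Section IV concludes. Appendix A contains the whole proof of the recovery theorem. Appendix B proves the supplementary bound.

## II. Problem Formulation and Proposed Solution

Let $\mathbf{X}=[\mathbf{x}_1,\dots,\mathbf{x}_n]\in\mathbb{R}^{n_b\times n}$ be a fixed HSI of rank $p\ge1$, and let $\mathcal{S}$ be its column space. We write $\mathbf{e}_1,\dots,\mathbf{e}_{n_b}$ for the standard basis of $\mathbb{R}^{n_b}$.

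### A. The Measurement Strategy

Fix pixel indices $i_1,\dots,i_{n_v}$. If they are drawn at random, independently of the measurement matrices, we condition on them. The measurements are

$$\mathbf{Y}_a=\mathbf{AX},\qquad \mathbf{y}_{b,k}=\mathbf{B}_k\mathbf{x}_{i_k},\quad k=1,\dots,n_v, \tag{1}$$

where $\mathbf{A}\in\mathbb{R}^{m_a\times n_b}$ and $\mathbf{B}_k\in\mathbb{R}^{m_b\times n_b}$, with $m_b\ge1$.

All entries of these matrices are independent, and no entry takes any single value with probability greater than $q<1$. Thus $q=0$ for Gaussian entries, and $q=1/2$ for Rademacher$(1/2)$ or Bernoulli$(1/2)$ entries.

### B. The Reconstruction Algorithm

The decoder of [1] chooses a factorization $\mathbf{Y}_a=\mathbf{FS}$, with $\mathbf{F}\in\mathbb{R}^{m_a\times p}$ and $\mathbf{S}=[\mathbf{s}_1,\dots,\mathbf{s}_n]\in\mathbb{R}^{p\times n}$. It then solves

$$\mathbf{B}_k\mathbf{M}\mathbf{s}_{i_k}=\mathbf{y}_{b,k},\qquad k=1,\dots,n_v, \tag{2}$$

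for $\mathbf{M}\in\mathbb{R}^{n_b\times p}$ and returns $\mathbf{MS}$. System (2) is equation (4) of [1] before vectorization.

Put $\mathbf{S}_b=[\mathbf{s}_{i_1},\dots,\mathbf{s}_{i_{n_v}}]$. A family of vectors in $\mathbb{R}^p$ is in *general position* if no hyperplane through the origin contains more than $p$ of its members. Equivalently, any $p+1$ members span $\mathbb{R}^p$.

**Theorem 1.** *Let $\mathbf{X}$ have rank $p$, let $m_a\ge p$, and let the measurements be as in Section II-A. With probability at least $(1-q)^{p+n_bp}$, and hence with probability one for Gaussian entries, both of the following hold:*

**i)** *$\mathbf{Y}_a$ has rank $p$.*

**ii)** *For every factorization $\mathbf{Y}_a=\mathbf{FS}$ such that some $n_bp$ columns of $\mathbf{S}_b$ are nonzero and in general position, system (2) has exactly one solution $\mathbf{M}$, and $\mathbf{X}=\mathbf{MS}$.*

*Proof.* See Appendix A. □

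Our definition of general position follows from the hyperplane condition in [1], whether the hyperplanes there are read as linear or affine. It also holds when every $p$ of the vectors are linearly independent. Given i), the proof shows that it depends only on the sampled pixels, and not on $\mathbf{A}$ or the factorization. The further assumption $m_bn_v\ge n_bp$ in [1] is automatic, since $\mathbf{S}_b$ must have at least $n_bp$ columns.

### C. A brief note about zero pixels

The word "nonzero" does not appear in [1], but it cannot be dropped. Take $n_b=n=n_v=2$, $p=m_b=1$, and $\mathbf{X}=\mathbf{e}_1[\,0\ \ 1\,]$, with both pixels sampled. The two coefficients are in general position, yet (2) has at most one nontrivial equation for two unknowns.

This exclusion loses nothing else. A family in general position with more than $p$ members contains at most one zero, because two zeros and $p-1$ other members cannot span $\mathbb{R}^p$. For a family of at least $n_bp$ members that contains zero, there are three cases.

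- If it has more than $n_bp$ members, discard the zero and apply Theorem 1.
- If it has exactly $n_bp$ members and $m_b,n_b\ge2$, replace the zero by a copy of another member, measured by the second row of that member's matrix $\mathbf{B}_k$. The zero lay in every hyperplane through the origin, so general position is preserved and the same proof applies.
- If it has exactly $n_bp$ members and $m_b=1$ or $n_b=1$, it supplies fewer than $n_bp$ nontrivial equations, which cannot determine $\mathbf{M}$.

## III. Results for Discrete Distributions

### A. Failure of Almost Sure Recovery

Let the entries be Rademacher$(1/2)$ or Bernoulli$(1/2)$, and let $n_b\ge2$. With probability $2^{-m_bn_v}$, independently of $\mathbf{A}$, the first two columns of every $\mathbf{B}_k$ agree. Adding $(\mathbf{e}_1-\mathbf{e}_2)\mathbf{c}^T$ to a solution of (2) then gives another solution, and the output changes whenever $\mathbf{c}^T\mathbf{S}\ne\mathbf{0}$. Thus no finite number of such measurements gives recovery with probability one.

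Failure need not be rare. Take $p=1$, $n_b=n=n_v=2$, and $\mathbf{X}=(\mathbf{e}_1-\mathbf{e}_2)[\,1\ \ 2\,]$, with both pixels sampled. Then $\mathbf{Y}_a=\mathbf{0}$ with probability $2^{-m_a}$, which is $1/2$ when $m_a=p$. In that event $\mathbf{F}=\mathbf{0}$ and $\mathbf{S}=[\,1\ \ 3\,]$ satisfy the hypotheses of [1], but no $\mathbf{M}$ gives $\mathbf{X}=\mathbf{MS}$.

### B. The Effect of Additional Measurements

Theorem 1 uses only $p+n_bp$ measurement vectors, and for $q=1/2$ its bound is small. Using the remaining measurements improves it.

**Theorem 2.** *In the setting of Theorem 1, fix $L\ge n_bp$, and require in ii) that some $L$ columns of $\mathbf{S}_b$ be nonzero and in general position. Then i) and ii) both hold with probability at least*

$$\Pr\{\mathrm{Bin}(L,\,1-q^{m_b})\ge n_bp\}\ \prod_{j=1}^{p}\left(1-q^{\,m_a-j+1}\right), \tag{3}$$

*where $\mathrm{Bin}(L,\theta)$ is a binomial variable with $L$ trials and success probability $\theta$.*

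*Proof.* See Appendix B. □

Hoeffding's inequality [11] states that $\Pr\{\mathrm{Bin}(L,\theta)\le(\theta-t)L\}\le e^{-2t^2L}$ for $t\ge0$. Hence, for Rademacher or Bernoulli entries and $L\ge4n_bp$, the failure probability is at most

$$2^{\,p-m_a}+e^{-L/8}.$$

For example, take the Cuprite dimensions used in [1], namely $n_b=188$, $p=14$, and $n_v=43200$. If the image has rank exactly $14$ and a quarter of the sampled pixels are nonzero and in general position, then $m_a=24$ and $m_b=1$ give a failure probability below $10^{-3}$.

## IV. Conclusions and Future Research Lines

Under the rank and general position hypotheses of Theorem 1, exact recovery from Gaussian projections follows from a sensor that reads bands and a replacement argument used twice. For Rademacher and Bernoulli projections the almost sure statement is false, and (3) takes its place. We have not determined the true recovery probability for these distributions when $L$ is close to $n_bp$. Nor have we bounded the condition number of (2), which an analysis with noise would require.

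## Appendix A
## Proof of Theorem 1

Call a homogeneous linear system *nonsingular* if its only solution is zero.

**Lemma 1.** *Let $\mathcal{V}$ be a real vector space of dimension $r$, and let $T_1,\dots,T_r:\mathcal{V}\to\mathbb{R}^{n_b}$ be fixed linear maps. Suppose that the system*

$$\mathbf{v}_k^T\,T_k(z)=0,\qquad k=1,\dots,r,$$

*is nonsingular for some $\mathbf{v}_1,\dots,\mathbf{v}_r$. Then it is nonsingular with probability at least $(1-q)^r$ when the $\mathbf{v}_k$ have independent random entries as in Section II-A.*

*Proof.* Replace the given vectors by random ones, one at a time. Condition on the first $k-1$ replacements, and suppose the system is still nonsingular. The solutions of the $r-1$ equations other than the $k$th form a line $\mathbb{R}z_0$. We have $\mathbf{w}:=T_k(z_0)\neq\mathbf{0}$, since otherwise $z_0$ would solve all $r$ equations. The new vector $\mathbf{b}$ keeps the system nonsingular unless $\mathbf{b}^T\mathbf{w}=0$. Choose $j$ with $w_j\ne0$. Given the other entries of $\mathbf{b}$, just one value of $b_j$ makes $\mathbf{b}^T\mathbf{w}=0$. So each of the $r$ steps succeeds with conditional probability at least $1-q$. □

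The next lemma is immediate if every $p$ of the vectors are independent. It is needed only to cover the weaker hyperplane condition.

**Lemma 2.** *Let $p\le n_b$. Any $n_bp$ nonzero vectors in general position in $\mathbb{R}^p$ can be divided into $n_b$ bases.*

*Proof.* Divide them arbitrarily into groups of size $p$. Suppose a group $U$ contains a vector $\mathbf{u}$ spanned by its other members. Then $n_b\ge p\ge2$, so there is another group $W$. The $p+1$ vectors $W\cup\{\mathbf{u}\}$ span $\mathbb{R}^p$, so $\mathbf{u}\neq\mathbf{0}$ extends to a basis among them, leaving out some $\mathbf{w}\in W$. The $p+1$ vectors $U\cup\{\mathbf{w}\}$ also span, and $\mathbf{u}$ is redundant among them. Swapping $\mathbf{u}$ and $\mathbf{w}$ therefore makes both groups bases. Repeat until every group is a basis. □

*Proof of Theorem 1.*

*1) Existence.* A vector in $\mathcal{S}$ that is orthogonal to a basis of $\mathcal{S}$ is zero. So Lemma 1 applies to the first $p$ rows of $\mathbf{A}$, with $\mathcal{V}=\mathcal{S}$ and $T_k(\mathbf{x})=\mathbf{x}$. With probability at least $(1-q)^p$, the matrix $\mathbf{A}$ is injective on $\mathcal{S}$, which is i).

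The row space of $\mathbf{Y}_a=\mathbf{AX}=\mathbf{FS}$ lies in the row spaces of both $\mathbf{X}$ and $\mathbf{S}$, each of dimension at most $p$. Given i), all three coincide. Hence $\mathbf{X}=\mathbf{MS}$ for some $\mathbf{M}$, and this $\mathbf{M}$ solves (2).

*2) Uniqueness.* It remains to show that, for $\mathbf{Z}\in\mathbb{R}^{n_b\times p}$,

$$\mathbf{B}_k\mathbf{Z}\mathbf{s}_{i_k}=\mathbf{0}\ \text{ for all }k\quad\Longrightarrow\quad\mathbf{Z}=\mathbf{0}. \tag{4}$$

Given i), the rows of $\mathbf{S}$ are a basis of the row space of $\mathbf{X}$. Changing this basis replaces $\mathbf{S}$ by $\mathbf{GS}$ with $\mathbf{G}$ invertible, which affects neither (4) nor the hypothesis of ii). So it suffices to treat one such $\mathbf{S}$, fixed in advance, and we may assume that it satisfies that hypothesis.

By Lemma 2, divide the $n_bp$ given columns of $\mathbf{S}_b$ into $n_b$ bases. Set $\mathbf{v}_k=\mathbf{e}_j$ when column $k$ belongs to the $j$th basis. The $n_bp$ equations $\mathbf{v}_k^T\mathbf{Z}\mathbf{s}_{i_k}=0$ say that each row of $\mathbf{Z}$ annihilates a basis, so they force $\mathbf{Z}=\mathbf{0}$. Apply Lemma 1 to the first rows of the corresponding $\mathbf{B}_k$, with $\mathcal{V}=\mathbb{R}^{n_b\times p}$ and $T_k(\mathbf{Z})=\mathbf{Z}\mathbf{s}_{i_k}$. It gives (4) with probability at least $(1-q)^{n_bp}$. This event is independent of $\mathbf{A}$, so the two bounds multiply. □

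## Appendix B
## Proof of Theorem 2

*Proof.* We keep the argument of Appendix A and improve its two probability estimates.

*1) The rank of $\mathbf{Y}_a$.* After reordering the bands, $\mathcal{S}$ has a basis matrix $\mathbf{E}$ whose first $p$ rows form the identity. Column $j$ of $\mathbf{AE}$ is then the $j$th column $\mathbf{a}_j$ of $\mathbf{A}$, plus a vector that depends only on the last $n_b-p$ columns of $\mathbf{A}$.

Condition on all columns of $\mathbf{A}$ except $\mathbf{a}_j$, and suppose the first $j-1$ columns of $\mathbf{AE}$ are linearly independent. Column $j$ lies in their span exactly when $\mathbf{a}_j$ lies in a fixed affine subspace of dimension $j-1$. On that subspace, some $j-1$ coordinates determine all the others. As in [9], this event therefore has probability at most $q^{m_a-j+1}$. So the probability of i) is at least the product over $j$ in (3).

*2) Uniqueness.* Fix $\mathbf{S}$ as in Appendix A, and number the $L$ given columns of $\mathbf{S}_b$ by $k=1,\dots,L$. Mark each index with probability $\theta=1-q^{m_b}$, independently of everything else. For $0\le t\le L$, let $\mathcal{E}_t$ be the event that some choice of vectors $\mathbf{v}_k$ makes the following system nonsingular:

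$$\mathbf{B}_k\mathbf{Z}\mathbf{s}_{i_k}=\mathbf{0}\quad(k\le t),\qquad \mathbf{v}_k^T\mathbf{Z}\mathbf{s}_{i_k}=0\quad(k>t,\ k\text{ marked}).$$

By the construction in Appendix A, $\mathcal{E}_0$ holds whenever at least $n_bp$ indices are marked. Also, $\mathcal{E}_L$ implies (4). It therefore suffices to prove $\Pr(\mathcal{E}_t)\ge\Pr(\mathcal{E}_{t-1})$ for $1\le t\le L$.

Condition on $\mathbf{B}_1,\dots,\mathbf{B}_{t-1}$ and on the marks of the indices above $t$. The two systems share their equations with $k\ne t$. If these alone can be made nonsingular, then $\mathcal{E}_t$ is certain.

Otherwise $\mathcal{E}_{t-1}$ requires $t$ to be marked, so its conditional probability is at most $\theta$. If that probability is zero, there is nothing to prove. If it is positive, some choice of the shared equations becomes nonsingular on adding one scalar equation at index $t$. For that choice, their solutions form a line $\mathbb{R}\mathbf{Z}_0$ with $\mathbf{w}:=\mathbf{Z}_0\mathbf{s}_{i_t}\ne\mathbf{0}$, and $\mathcal{E}_t$ holds whenever $\mathbf{B}_t\mathbf{w}\ne\mathbf{0}$. As in Lemma 1, each of the $m_b$ independent rows of $\mathbf{B}_t$ annihilates $\mathbf{w}$ with probability at most $q$. Thus $\mathcal{E}_t$ has conditional probability at least $\theta$, as required.

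The events in 1) and 2) are independent, which gives (3). □

## References

[1] G. Martín and J. M. Bioucas-Dias, "Hyperspectral blind reconstruction from random spectral projections," *IEEE J. Sel. Topics Appl. Earth Observations Remote Sens.*, vol. 9, no. 6, pp. 2390–2399, 2016.

[2] N. Naderializadeh, A. El Gamal, and A. S. Avestimehr, "When does an ensemble of matrices with randomly scaled rows lose rank?" arXiv:1501.07544, 2015.

[3] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, pp. 67–72, 1965.

[4] A. Wagner and O. Zuk, "Low-rank matrix recovery from row-and-column affine measurements," arXiv:1505.06292, 2015.

[5] T. Jiang, N. D. Sidiropoulos, and J. M. F. ten Berge, "Almost-sure identifiability of multidimensional harmonic retrieval," *IEEE Trans. Signal Process.*, vol. 49, no. 9, pp. 1849–1859, 2001.

[6] W. Whiteley, "The union of matroids and the rigidity of frameworks," *SIAM J. Discrete Math.*, vol. 1, no. 2, pp. 237–255, 1988.

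[7] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, pp. 4413–4430, 2006.

[8] D. Salmond, A. Grant, I. Grivell, and T. Chan, "On the rank of random matrices over finite fields," arXiv:1404.3250, 2014.

[9] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, no. 1, pp. 124–133, 1988.

[10] C. McDiarmid, "Clutter percolation and random graphs," *Math. Programming Study*, vol. 13, pp. 17–25, 1980.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
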